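# WHEN DOES CONE SEPARATION IN A FRÉCHET SPACE REQUIRE A WEAKLY COMPACT BASE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed convex cones in a Fréchet space which satisfy the conclusion of Borwein's cone separation theorem are characterized. They need not have weakly compact bases. A nonnormable Fréchet space contains one without such a base exactly when it is weakly K-analytic; a Banach space does exactly when it is nonreflexive and has an equivalent nearly very convex norm.

**1. Introduction.** Let $Y$ be a real Fréchet space ordered by a closed convex cone $S\neq0$, and let $f$ map a set $A$ into $Y$. For the problem

$$\max f(x)\quad\text{subject to }x\in A\qquad\text{(VMP)},$$

Borwein [1] calls an efficient point $\bar x$ *proper* if

$$T(f(A)-S,f(\bar x))\cap S=0,\tag{1}$$

where $T$ denotes the tangent cone. He also observes that, when $f(A)$ is convex, the simpler condition

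$$T(f(A),f(\bar x))\cap S=0\tag{2}$$

already makes $\bar x$ a maximizer of $\theta f$ for some strictly positive functional $\theta$. This rests on a separation theorem [1, Props. 2, 3], whose hypotheses amount to a weakly compact base for $S$: *for every closed convex cone $N$ with $N\cap S=0$, some continuous linear functional is nonpositive on $N$ and positive on $S\setminus\{0\}$.* The locally compact case goes back to Klee [12].

The hypothesis excludes the usual cones of the classical function spaces [5], but it remains the one under which the linear theorem is stated [8], [10]. Theorems of Kreps–Yan type avoid it by assuming that $N\supset-S$ (see [14]). Converses of the strong separation theorem for convex sets are known [9]. They do not apply here, because the hyperplane may touch $N$ and may lie at distance zero from a base of $S$.

This paper asks whether the hypothesis is necessary. Theorem 1 describes all cones in a Fréchet space for which the conclusion holds. Among cones with a base, they are also exactly those for which (2) implies (1) whenever $f(A)$ is convex. Theorems 2 and 3 determine the Fréchet spaces in which all such cones have weakly compact bases. In particular, a separable Fréchet space has this property if and only if it is a reflexive Banach space, while every Fréchet space containing $\ell_\infty$ has it.

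**2. Preliminaries.** Throughout, $Y$ is a real Fréchet space with dual $Y'$, cones are convex and contain $0$, and $S\ne0$ is a closed cone.

DEFINITION 1. For a cone $C$, let $C^+$ be the set of members of $Y'$ which are nonnegative on $C$, and $C^\#$ the set of those which are positive on $C\setminus\{0\}$. A *base* of $C$ is a set $C_\theta=\{x\in C\mid\theta(x)=1\}$ with $\theta\in C^\#$.

If one base of a closed cone is weakly compact, then all are, since each member of $C^\#$ is bounded away from zero on it. By the bipolar theorem, $S_\theta$ is weakly compact exactly when $\theta$ is a Mackey interior point of $S^+$. The latter is the form of the hypothesis used in [1, Prop. 2].

DEFINITION 2. $S$ is *separating* if, for each closed cone $N$ with $N\cap S=0$, some member of $S^\#$ is nonpositive on $N$. It is *exceptional* if it is separating and has no weakly compact base.

Taking $N=0$ shows that a separating cone has a base.

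DEFINITION 3. A cone $C\subset S$ is *cofinal* if $C-S=Y$. A *support functional* of $S$ is a nonzero member of $S^+$ which vanishes at a nonzero point of $S$.

DEFINITION 4. $Y$ is *weakly K-analytic* if it is covered by weakly compact sets $K_\alpha$, $\alpha\in\mathbb N^{\mathbb N}$, with $K_\alpha\subset K_\beta$ whenever $\alpha\le\beta$ coordinatewise.

For Fréchet spaces this agrees with the usual definition [3], [15]. Reflexive spaces qualify: take $K_\alpha=\{y\mid q_j(y)\le\alpha_j\ \forall j\}$ for a defining sequence of seminorms $q_j$. So do separable spaces. Indeed, a complete metric space with a dense sequence $(c_i)$ is covered by the increasing family of compact sets

$$\bigcap_j\ \bigcup_{i\le\alpha_j}\{y\mid d(y,c_i)\le1/j\}.\tag{3}$$

DEFINITION 5 (see [17]). A Banach space norm is *nearly very convex* if $(x_n)$ has a weak cluster point whenever $\|x_n\|\le1$ and $g(x_n)\to1$ for some norm-attaining functional $g$ of norm one.

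This property passes to closed subspaces by the Hahn–Banach theorem. Locally uniformly rotund norms have it, and every weakly K-analytic Banach space has an equivalent locally uniformly rotund norm (Vašák [16]; see [6, Chap. VII]).

The theorems of Eberlein and Krein [7] are used freely, along with two further criteria.

(i) (James [11]) A bounded closed convex subset of $Y$ on which every member of $Y'$ attains its infimum is weakly compact.

(ii) (Grothendieck) A set $D\subset Y$ is relatively weakly compact if, for each neighborhood $U$ of $0$, there is a weakly compact $K$ with $D\subset K+U$.

The second follows from its Banach space case on embedding $Y$ as a closed subspace of a product of Banach spaces.

**3. Geometric motivation.** If $E$ is convex and $\bar y\in E$, then $N=T(E,\bar y)$ is the closed cone generated by $E-\bar y$, and $T(E-S,\bar y)=\operatorname{cl}(N-S)$. Every closed cone $N$ arises in this way, with $E=N$ and $\bar y=0$. Thus (2) implies (1) for all problems with convex image exactly when

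$$N\cap S=0\ \Longrightarrow\ \operatorname{cl}(N-S)\cap S=0\qquad\text{for every closed cone }N.\tag{4}$$

*Example* 1. Let $S$ be the positive cone of $\ell_2$, and let

$$N=\Big\{x\ \Big|\ x_n\ge0\ (n\ge3),\quad x_1=\sum_{n\ge3}x_n/n,\quad x_2=-\sum_{n\ge3}x_n/n^2\Big\}.$$

Then $N\cap S=0$. However, $ne_n+e_1-e_2/n\in N$, so $e_1\in\operatorname{cl}(N-S)$ and (4) fails. Here a subcone has been tilted out of $S$ by a rank-two perturbation of the identity. The proof of Theorem 1 shows that, for cones with a base, such tilts detect every failure of separation.

*Example* 2. Let $S=\{(t,x)\in\mathbb R\times c_0\mid\|x\|\le t\}$. With the usual norm, $S$ is not separating (Theorem 1). With an equivalent locally uniformly rotund norm, it is exceptional (§7). In the latter case a sequence in the base which approaches a supporting hyperplane converges, and no further compactness is needed.

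*Example* 3. In the space of all real sequences $(x_0,x_1,\dots)$, put

$$g_0=0,\qquad g_j(x)=x_0^2+\dots+x_j^2+\frac1{x_j-g_{j-1}(x)},$$

and let $B=\{x\mid x_0=1,\ x_j>g_{j-1}(x)\ \forall j\ge1\}$. The reciprocal terms make $B$ closed. The argument of §6 shows that $B$ generates an exceptional cone, which has neither interior nor a bounded base. The mechanism is that, along a sequence on which one coordinate tends to infinity, each later coordinate grows much faster than its predecessor. Small multiples of its terms can therefore repair the defining inequalities one at a time.

**4. Some auxiliary results on cones.** The first proposition is a standard form of the open mapping argument.

PROPOSITION 1. *Let $N$ be a closed cone. Suppose that*

$$\Phi_q=\{\phi\in S^+\mid\phi\le q\text{ on }N\}$$

*is pointwise bounded for every continuous seminorm $q$. Then $N-S=Y$.*

*Proof.* $\Phi_q$ is the one-sided polar of the convex set $M_q=\{n\in N\mid q(n)\le1\}-S$. It is equicontinuous by the Banach–Steinhaus theorem, so $\operatorname{cl}M_q$ is a neighborhood of $0$. Take an increasing defining sequence of seminorms $q_j$, and put $V_j=\operatorname{cl}M_{2^jq_j}\cap\{q_j\le2^{-j}\}$.

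Given $y_1\in V_1$, choose successively $n_j\in N$ and $s_j\in S$ with

$$q_j(n_j)\le2^{-j},\qquad y_{j+1}=y_j-n_j+s_j\in V_{j+1}.$$

Then $\sum n_j$ converges to some $n\in N$, and $\sum s_j$ converges to $n-y_1\in S$. So the cone $N-S$ contains $V_1$. □

For related results on bounded and unbounded bases, see [4].

PROPOSITION 2. *A closed cone $C$ which has a base, but no weakly compact base, has an unbounded base.*

*Proof.* Suppose $C_\theta$ is bounded. By (i), some $\psi\in Y'$ does not attain its infimum $m$ on $C_\theta$. Then $\eta=\psi-m\theta$ belongs to $C^\#$ and has infimum $0$ on $C_\theta$. Hence $\theta$ is unbounded on $C_\eta$. □

PROPOSITION 3. *Suppose that $S$ satisfies (4) and that $C\subset S$ is a closed cone with an unbounded base $C_\eta$. Then for every $k\in S\setminus\{0\}$ and $v\in Y$ there are $x\in C\setminus\{0\}$ and $t\ge0$ with*

$$x+tk-\eta(x)v\in S.\tag{5}$$

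*Proof.* Some $\psi\in Y'$ is unbounded above on $C_\eta$. Thus there are $x_n\in C$ with $\psi(x_n)=1$ and $\eta(x_n)\to0$. Put

$$C'=\{x\in C\mid\psi(x)\ge0\},\qquad Lx=x+\psi(x)k-\eta(x)v.$$

If the conclusion fails, then $Lx\notin S$ for every nonzero $x\in C'$. In particular $N=L(C')$ meets $S$ only at $0$.

To see that $N$ is closed, let $Lz_n\to y$ with $z_n\in C'$, and put $r_n=\psi(z_n)+\eta(z_n)$. If $(r_n)$ has a bounded subsequence, one may assume that $\psi(z_n)$ and $\eta(z_n)$ converge. Then $z_n=Lz_n-\psi(z_n)k+\eta(z_n)v$ converges to some $z\in C'$, and $y=Lz$. If instead $r_n\to\infty$, the same reasoning applied to $z_n/r_n$ gives $z\in C'$ with $Lz=0$ and $(\psi+\eta)(z)=1$, which is impossible.

Finally, $Lx_n-x_n\to k$. So $k\in\operatorname{cl}(N-S)$, contrary to (4). □

**5. Equivalences.** Separating cones can now be described without reference to a second cone outside $S$.

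THEOREM 1. *Suppose $S$ is a closed cone in a Fréchet space and $B=S_\theta$ is any base of $S$. The following are equivalent.*

(a) *$S$ is separating.*

(b) *Whenever $f(A)$ is convex, (2) implies that $\bar x$ maximizes $\eta f$ on $A$ for some $\eta\in S^\#$.*

(c) *Whenever $f(A)$ is convex, (2) implies (1).*

(d) *$S$ has both of the following properties:*

- (I) *every nonzero closed subcone of $S$ is cofinal or has a weakly compact base;*
- (II) *if $\phi$ is a support functional of $S$, every sequence $(b_n)$ in $B$ with $\phi(b_n)\to0$ has a weak cluster point.*

*If these hold and $S$ has a support functional, then $S$ has a bounded base.*

*Proof.* By §3, (a) is equivalent to (b), and (c) to (4). A member of $S^\#$ which is nonpositive on $N$ is nonpositive on $\operatorname{cl}(N-S)$, so (a) implies (c).

*(c) implies (d).* Let $C\ne0$ be a closed subcone with no weakly compact base. It has an unbounded base by Proposition 2. Taking $k\in C$ in (5) shows that every $v\in Y$ lies in $C-S$. This proves (I).

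Let $\phi$ be a support functional. Choose $k\in S\setminus\{0\}$ and $v\in Y$ with $\phi(k)=0$ and $\phi(v)=1$. Then

$$C_{\xi+\phi}\text{ is bounded for every closed cone }C\subset S\text{ and every }\xi\in C^\#.\tag{6}$$

For otherwise (5) holds with $\eta=\xi+\phi$, and applying $\phi$ gives $-\xi(x)\ge0$, a contradiction. In particular $S_{\theta+\phi}$ is bounded, which proves the last assertion of the theorem.

Now let $b_n\in B$ and $\phi(b_n)\to0$. Since $S_{\theta+\phi}$ is bounded, so is the closed convex hull $D$ of the $b_n$. Hence $C=\mathbb R_+D$ is closed. If $D$ is not weakly compact, the proof of Proposition 2 gives $\xi\in C^\#$ with

$$\inf_n\xi(b_n)=\inf_D\xi=0.$$

Each $\xi(b_n)$ is positive, so $(\xi+\phi)(b_n)\to0$ along a subsequence. As $\theta(b_n)=1$, this contradicts (6). Thus (II) holds.

*(d) implies (a).* Let $N$ be a closed cone with $N\cap S=0$. If $0\notin\operatorname{cl}(B-N)$, strict separation of $0$ from this set provides the required functional. Suppose therefore that

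$$u_j=b_j-n_j\to0,\qquad b_j\in B,\quad n_j\in N.$$

The sequence $(b_j)$ has no weak cluster point, since such a point would lie in $B\cap N$. If a nonzero $\phi\in S^+$ is nonpositive on $N$, then $0\le\phi(b_j)\le\phi(u_j)\to0$, and (II) forces $\phi\in S^\#$. So it is enough to exclude the possibility that

$$S^+\cap(-N^+)=0.\tag{7}$$

Assume (7). By (I), the closed cone $C$ generated by the $b_j$ is cofinal. Fix a continuous seminorm $q$, and put

$$c=\sup_jq(u_j),\qquad\rho(\phi)=\sup_j|\phi(u_j)|.$$

If $x=\sum t_jb_j$ is a finite nonnegative combination, then $\sum t_j=\theta(x)$ and $q(\sum t_jn_j)\le q(x)+c\theta(x)$. By continuity,

$$\phi(x)\le q(x)+(c+\rho(\phi))\theta(x)\qquad\forall x\in C,\ \phi\in\Phi_q.$$

The functionals $\phi/(1+\rho(\phi))$, $\phi\in\Phi_q$, are therefore pointwise bounded above on $C-S=Y$. Hence they are equicontinuous.

Suppose that $\phi_m\in\Phi_q$ and $\rho(\phi_m)\to\infty$. Let $\chi$ be a weak\* cluster point of $\phi_m/(1+\rho(\phi_m))$. Then $\chi\in S^+\cap(-N^+)$. On an equicontinuous set, weak\* convergence is uniform on the compact set $\{0,u_1,u_2,\dots\}$. So $\rho(\chi)=1$, contrary to (7).

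Thus $\rho$ is bounded on $\Phi_q$, and $\Phi_q$ is pointwise bounded. By Proposition 1, $b_1=n-s$ for some $n\in N$ and $s\in S$. Then $n=b_1+s$ is a nonzero point of $N\cap S$, a contradiction. □

*Remark.* If $S$ has interior, (II) implies (I). A subcone which meets the interior is cofinal. Any other nonzero closed subcone lies, by separation, in the kernel of a support functional, and so has a weakly compact base by (II).

PROPOSITION 4. *Suppose $S$ is exceptional. Then $S-S=Y$. If $Y$ is normable, $S$ has a bounded base and $Y$ is not reflexive. If $Y$ is not normable, $S$ has no bounded base, no support functional and no interior.*

*Proof.* The first assertion is (I) applied to $S$. Since $Y$ must be infinite-dimensional, $Y\setminus\{0\}$ is connected, so $S$ has a nonzero boundary point.

If $Y$ is normable, the support points of $S$ are dense in its boundary by the Bishop–Phelps theorem. So $S$ has a support functional, and hence a bounded base. This base is not weakly compact, so $Y$ is not reflexive.

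Conversely, if $S$ has a bounded base, its closed absolutely convex hull is a bounded barrel, and $Y$ is normable. In a nonnormable space $S$ therefore has no support functional, by Theorem 1. If it had interior, separation at a nonzero boundary point would produce one. □

The next result restricts the space in which an exceptional cone can lie. The step which produces an interior point is familiar from the theory of compactly epi-Lipschitzian sets [2].

PROPOSITION 5. *If $Y$ contains an exceptional cone $S$ with empty interior, then $Y$ is weakly K-analytic.*

*Proof.* Fix a base $B=S_\theta$ and a point $k\in B$. The main step is to show that

$$K(Q)=S\cap(Q-S)\text{ is weakly compact for every compact convex }Q\subset S.\tag{8}$$

The set $K(Q)$ is closed and convex, and $\theta$ is bounded on it. If it is not weakly compact, the closed cone $C$ generated by $k+K(Q)$ has no weakly compact base. By (I), $C$ is cofinal.

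Put $P=k+Q$. If $t_n(k+y_n)\to x$ with $t_n\ge0$ and $y_n\in K(Q)$, applying $\theta$ shows that $(t_n)$ is bounded. Compactness of $Q$ then gives $x\in\mathbb R_+P-S$. Consequently $\mathbb R_+P-S\supset C-S=Y$, and $\{\phi\in S^+\mid\phi\le1\text{ on }P\}$ is pointwise bounded, hence equicontinuous. So there is a neighborhood $U$ of $0$ such that

$$|\phi(u)|\le\tfrac12\max_P\phi\qquad\forall u\in U,\ \phi\in S^+.$$

Choose a finite $F\subset P$ with $P\subset F+U$, and let $e$ be the sum of its elements. For $\phi\in S^+$ one has $\max_P\phi\le\phi(e)+\frac12\max_P\phi$. Thus $|\phi(u)|\le\phi(e)$ for all $u\in U$ and $\phi\in S^+$. This gives $e+U\subset S$, a contradiction, and (8) is proved.

Now take a sequence in $B$ with no weak cluster point. The closed cone $C_0$ which it generates is separable, and it is cofinal by (I). Taking closed convex hulls in (3), cover $C_0$ by an increasing family of compact convex sets $Q_\alpha\subset C_0$. By cofinality the sets $K(Q_\alpha)$ cover $S$. Since $S-S=Y$, the sets $K(Q_\alpha)-K(Q_\alpha)$ satisfy Definition 4. □

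**6. Nonnormable spaces.** In a nonnormable space Proposition 5 has a converse. Its proof requires a convex version of Definition 4.

PROPOSITION 6. *Suppose $Y$ is weakly K-analytic. There is a convex set $R\subset Y\times\mathbb R_+^{\mathbb N}$ which projects onto $Y$ and for which*

$$R(t)=\{z\mid(z,\tau)\in R\text{ for some }\tau\le t\}$$

*is relatively weakly compact for every $t\in\mathbb R_+^{\mathbb N}$.*

*Proof.* Take seminorms $p_i$ whose open unit balls form a neighborhood base at $0$. Let $R$ be the convex hull of

$$\{(z,\alpha)\mid\alpha\in\mathbb N^{\mathbb N},\ z\in K_\alpha,\ p_i(z)^2\le\alpha_i\ \forall i\}.$$

Since the $K_\alpha$ increase and cover $Y$, the set $R$ projects onto $Y$.

Fix $t$ and $\varepsilon>0$, and choose $\beta\in\mathbb N^{\mathbb N}$ with $\beta_i\ge2^it_i/\varepsilon$. Let $(z,\tau)=\sum\lambda_r(z_r,\alpha^r)$ be a convex combination of points of the displayed set, with $\tau\le t$. The set $J$ of indices $r$ for which $\alpha^r\not\le\beta$ has total weight at most $\sum_it_i/\beta_i\le\varepsilon$. By the Cauchy–Schwarz inequality,

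$$p_i\Big(\sum_{r\in J}\lambda_rz_r\Big)\le(\varepsilon t_i)^{1/2}\qquad\forall i.$$

The sum over the other indices lies in the closed convex hull of $K_\beta\cup\{0\}$, which is weakly compact. Since $\varepsilon$ is arbitrary, (ii) applies. □

The construction below uses successive approximation of Mittag-Leffler type. By Proposition 4 it must produce a cone with no support functional. Closed convex sets without support points were first found by Klee [13], in $\mathbb R^{\mathbb N}$.

THEOREM 2. *A nonnormable Fréchet space contains an exceptional cone if and only if it is weakly K-analytic.*

*Proof.* Necessity follows from Propositions 4 and 5. For sufficiency, take $R$ from Proposition 6, fix a nonzero $\theta\in Y'$, and put $H=\{y\mid\theta(y)=1\}$.

No neighborhood of $0$ is weakly bounded. One can therefore choose recursively continuous seminorms $q_1\le q_2\le\cdots$, whose open unit balls form a base at $0$, and functionals $\psi_j\in Y'$, such that

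$$|\theta|\le q_1,\qquad\psi_j\text{ is unbounded on }\{q_j\le1\},\qquad|\psi_j|\le q_{j+1}.$$

Projecting onto $\ker\theta$ along a vector of $H$ shows that $\psi_j$ is also unbounded on $\{q_j\le1\}\cap\ker\theta$.

*The approximating sets.* For $1\le l\le j$, let $W_{l,j}$ consist of those $y$ for which some $(z,\tau)\in R$ satisfies

$$q_l(y-z)<1,\qquad\tau_i<\psi_{l+i-1}(y)\quad(1\le i\le j-l).\tag{9}$$

This set is convex and $q_j$-open, and $W_{l,l}=Y$. Define $G_1=H$ and

$$G_{j+1}=\Big\{y\in G_j\ \Big|\ \psi_j(y)>q_j(y)^2+\frac1{d_j(y)}\Big\}\cap\bigcap_{l\le j}W_{l,j+1},\tag{10}$$

where $d_j(y)$ is the smaller of $1$ and the $q_j$-distance from $y$ to $H\setminus G_j$ (so $d_1=1$).

By induction, $G_j$ is convex and $q_j$-open in $H$. Indeed, these properties make $d_j$ positive, concave and $q_j$-continuous on $G_j$, so that $1/d_j$ is convex and $q_j$-continuous there. The inequality $\psi_jd_j\ge1$ holds on $G_{j+1}$ and passes to its closure. Hence

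$$\operatorname{cl}G_{j+1}\subset G_j,\tag{11}$$

and $B=\bigcap_jG_j$ is closed and convex.

*An approximation principle.* Call $(w_n)\subset H$ a *$j$-sequence at $y$* if

$$q_j(w_n-y)\to0,\qquad\psi_j(w_n)\to+\infty.$$

If $y\in G_j$, such a sequence eventually lies in $G_{j+1}$. This is clear for the first set in (10). For $W_{l,j+1}$, use the pair $(z,\tau)$ which shows that $y\in W_{l,j}$. The old inequalities in (9) are $q_j$-open, and the only new one is $\tau_{j+1-l}<\psi_j(w_n)$.

This has the following consequence.

(∗) *Let $D\subset H$ be closed. Suppose that $D$ contains a $j$-sequence at each of its points, for every $j\ge m$. Then each point of $D\cap G_m$ is within $q_m$-distance $1$ of a point of $D\cap B$.*

To prove it, start at $y^m\in D\cap G_m$ and choose $y^{j+1}\in D\cap G_{j+1}$ with $q_j(y^{j+1}-y^j)<2^{-j}$. This sequence is Cauchy. By (11) its limit lies in $D\cap B$, and the distance estimate follows by summation.

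*The cone.* By the choice of the $\psi_j$, (∗) applies to $D=H$ for every $m$. The functional $\psi_1$ is unbounded on $G_2$, since $G_2$ contains a tail of a $1$-sequence. As $|\psi_1|\le q_2$, (∗) with $m=2$ shows that $B$ is nonempty and unbounded.

Put $S=\mathbb R_+B$. Suppose $t_nb_n\to x$, with $t_n\ge0$ and $b_n\in B$. Then $t_n\to\theta(x)$. If $\theta(x)>0$, then $x\in S$ because $B$ is closed. If $\theta(x)=0$, (10) gives

$$q_j(t_nb_n)^2\le t_n\psi_j(t_nb_n)\to0\qquad\forall j,$$

so $x=0$. Thus $S$ is a closed cone with the unbounded base $B$. In particular it has no weakly compact base.

*Separation.* Let $N$ be a closed cone with $N\cap S=0$, and put $D=N\cap H$. If $D$ misses some $G_j$, then $N$ misses the open convex set $(0,\infty)G_j$, which contains $S\setminus\{0\}$. The Hahn–Banach theorem then gives the required functional.

Otherwise choose $y_n\in D\cap G_n$ for every $n$. It will be shown that $D\cap B\ne\varnothing$, contrary to $N\cap S=0$.

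Suppose first that $(y_n)$ is unbounded. Then $q_m(y_n)\to\infty$ along a subsequence, for some $m$. For $j\ge m$ and $y\in D$, put

$$\varepsilon_n=q_j(y_n)^{-3/2},\qquad w_n=(1-\varepsilon_n)y+\varepsilon_ny_n\in D.$$

Along the subsequence $q_j(w_n-y)\to0$. For $n>j$, (10) gives

$$\psi_j(w_n)\ge(1-\varepsilon_n)\psi_j(y)+q_j(y_n)^{1/2},$$

and the right side tends to infinity along the subsequence. So (∗) applies to $D$. Since $y_m\in D\cap G_m$, the set $D\cap B$ is nonempty.

Suppose next that $(y_n)$ is bounded. Fix $l$. For $n>l$, choose $(z_n,\tau^n)\in R$ showing that $y_n\in W_{l,n}$. For each $i$, one has $\tau_i^n<\psi_{l+i-1}(y_n)$ whenever $n\ge l+i$. Hence $t_i=\sup_n\tau_i^n$ is finite. All the $z_n$ therefore lie in the relatively weakly compact set $R(t)$, and $q_l(y_n-z_n)<1$. As $l$ is arbitrary, (ii) shows that $(y_n)$ has a weak cluster point. By convexity this point belongs to $D$ and to every $\operatorname{cl}G_j$. By (11) it lies in $D\cap B$. □

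**7. Banach spaces.** In the normable case the existence of an exceptional cone is a renorming property.

THEOREM 3. *A Banach space contains an exceptional cone if and only if it is nonreflexive and has an equivalent nearly very convex norm.*

*Proof.* Suppose $Y$ is nonreflexive and carries such a norm. Write $Y=\mathbb R\times X$ with $X$ a closed hyperplane, and let $S=\{(t,x)\mid\|x\|\le t\}$. The base defined by $t=1$ is not weakly compact. Every support functional is a positive multiple of $t-g(x)$, where $g\in X'$ has norm one and attains its norm. So (II) follows from Definition 5. By the Remark and Theorem 1, $S$ is exceptional.

Conversely, let $S$ be exceptional. By Proposition 4, $Y$ is nonreflexive and $S$ has a bounded base $B=S_\theta$. If $S$ has no interior, Proposition 5 and Vašák's theorem provide the norm.

Otherwise choose $e\in B\cap\operatorname{int}S$, put $X=\ker\theta$, and let $p$ be the gauge of $B-e$ in $X$. Then $p$ lies between two positive multiples of the given norm, and

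$$S=\{te+z\mid z\in X,\ p(z)\le t\}.$$

Give $X$ the equivalent norm $|z|=p(z)+p(-z)$.

Suppose that $|g|=|x|=g(x)=1$, $|x_n|\le1$ and $g(x_n)\to1$. By the Hahn–Banach theorem, $g=g_1+g_2$ with $g_1(z)\le p(z)$ and $g_2(z)\le p(-z)$ for all $z$. It follows that

$$g_1(x)=p(x),\qquad p(x_n)-g_1(x_n)\to0.$$

Thus $\phi(te+z)=t-g_1(z)$ is a support functional of $S$. For large $n$ the numbers $p(x_n)$ lie in a compact subset of $(0,\infty)$, and $\phi$ tends to zero on the points $e+x_n/p(x_n)$ of $B$. By (II), $(x_n)$ has a weak cluster point. So $|\cdot|$ is nearly very convex.

Finally, norm $Y$ by $(t^2+|z|^2)^{1/2}$. Let $(a,g)$ be a norm-attaining functional of norm one, and let $t_ne+z_n$ be a maximizing sequence in the unit ball. The Cauchy–Schwarz inequality in $\mathbb R^2$ shows that $g$ attains its norm and that

$$t_n\to a,\qquad|z_n|\to|g|,\qquad g(z_n)\to|g|^2.$$

If $g=0$, then $z_n\to0$. Otherwise the preceding paragraph applies to $z_n/|z_n|$. In both cases the sequence has a weak cluster point. □

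COROLLARY 1. *Let $Y$ be a weakly K-analytic Fréchet space, for instance a separable or reflexive one. Every separating cone in $Y$ has a weakly compact base if and only if $Y$ is normable and reflexive.*

*Proof.* Combine Theorems 2 and 3 with Vašák's theorem. □

COROLLARY 2. *If a Fréchet space contains an isomorphic copy of $\ell_\infty$, every separating cone in it has a weakly compact base.*

*Proof.* Definitions 4 and 5 both pass to closed subspaces. By Theorems 2 and 3 and Vašák's theorem, it suffices to show that no equivalent norm $|\cdot|$ on $\ell_\infty$ is nearly very convex. The argument adapts the classical proof, due to Lindenstrauss, that $\ell_\infty$ has no locally uniformly rotund renorming (see [6, §II.7]).

Start with $x_1=0$ and $A_1=\mathbb N$. Suppose $x_n$ vanishes on the infinite set $A_n$. Let $F_n$ consist of those $y$ with $\|y\|_\infty\le1$ which agree with $x_n$ off $A_n$ and have infinitely many zeros in $A_n$. Put $M_n=\sup_{F_n}|y|$, and choose $x_{n+1}\in F_n$ with $|x_{n+1}|>M_n-1/n$. Let $i_n,j_n$ be the first two zeros of $x_{n+1}$ in $A_n$, and let $A_{n+1}$ consist of its remaining zeros in $A_n$.

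The set $F_{n+1}$ is contained in $F_n$ and is symmetric about $x_{n+1}$. Hence

$$M_n-2/n\le|y|\le M_n\qquad\forall y\in F_{n+1}.$$

Let $x$ be the coordinatewise limit of the $x_n$, and let $z_n$ be the indicator of $\{i_m\mid m\ge n\}$. Then $x$ and $x\pm z_n$ belong to $F_n$, so $|x\pm z_n|\to|x|$. In particular $|x|\ge\limsup|z_n|>0$.

If $|g|=1$ and $g(x)=|x|$, it follows that $g(z_n)\to0$. So $(x+z_n)/|x+z_n|$ is a maximizing sequence for $g$. But $(z_n)$ has no weak cluster point. It tends to $0$ coordinatewise, while the limit along a free ultrafilter containing $\{i_1,i_2,\dots\}$ is a functional equal to $1$ at every $z_n$. □

**8. Conclusion.** For a closed cone with a base in a Fréchet space, conditions (I) and (II) are necessary and sufficient for the tangent cone to a convex image $f(A)$ to detect properness, and equally for it to yield a strictly positive multiplier. A weakly compact base is one way of meeting them. Rotundity of a bounded base gives a second way, and in weakly K-analytic nonnormable spaces the growth of an unbounded base gives a third. Completeness and metrizability are used in the proofs, and general locally convex spaces are not treated here.
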